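# ON ORTHOGONAL SERIES ESTIMATION OF BOUNDED REGRESSION FUNCTIONS UNDER UNBOUNDED DESIGN DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $N$-term Fourier sums of a bounded regression function approximate it in $L^2$ at the rate $N^{-\alpha}$. Truncated least squares estimators then attain Stone's rate $n^{-2\alpha/(1+2\alpha)}$ if the design density is bounded. We determine how far this hypothesis can be relaxed. For the trigonometric system ordered by degree, Gaussian errors and densities bounded away from zero, it cannot be relaxed at all. Every unbounded density admits a function $|f|\le1$ of this smoothness for which the rate is missed, however the number of terms and the truncation level $B\ge2$ are chosen. For $\alpha<1/2$ and Gaussian errors we find, up to constants, both the best rate of these estimators and the minimax rate, in the worst case over densities majorized by a given nonincreasing density $w$. In this setting some estimator attains Stone's rate exactly when $\int_0^1(w(t)/t)^{1/(1+2\alpha)}dt<\infty$, and it need not know the design. Finally, every unbounded density on $[0,1]$ that is bounded away from zero admits an analytic orthonormal system for which truncated estimators with $o(n/\ln n)$ terms are inconsistent for a constant regression function.

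*Mathematics Subject Classification*: 62G08, 62G20, 62C20.

*Key words and phrases*: orthonormal system, truncated least squares, unbounded design density, generalization error, lower bound, minimax rate.

## 1. Introduction

Consider observations $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$. The $X_i$ are independent, with distribution $\mu$ and density $\varrho$ on $\Omega=[0,1]^d$. The errors are i.i.d., independent of the $X_i$, with mean zero and variance $\sigma^2$. By *Gaussian errors* we mean $N(0,\sigma^2)$ errors with $\sigma>0$. We write $\|\cdot\|$ and $\|\cdot\|_\varrho$ for the norms of $L^2(\Omega)$ and $L^2(\mu)$, and $|A|$ for Lebesgue measure.

For an orthonormal system $e_1,e_2,\dots$, put $F_N=\operatorname{span}\{e_1,\dots,e_N\}$. Let $f_N$ be the $L^2(\Omega)$ projection of $f$ on $F_N$, and $\widehat f_{n,N}$ the least squares estimator in $F_N$. For analytic systems the latter is almost surely unique when $N\le n$ (see [15]). With $T_B(y)=(y\vee(-B))\wedge B$, we study the generalization error $\|T_B\widehat f_{n,N}-f\|_\varrho^2$ on the class
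$$\mathcal F_\alpha=\{f:\ |f|\le1,\ \|f-f_N\|\le N^{-\alpha}\text{ for all }N\ge1\},\qquad\alpha>0.$$
Except in Section 5, the system consists of the tensor products of $1,\sqrt2\cos2\pi kx,\sqrt2\sin2\pi kx$. It is ordered so that its first $(2m+1)^d$ members span the space $\mathcal T_m$ of trigonometric polynomials of degree at most $m$ in each variable.

Popiński [15] obtained convergence rates for truncated series estimators under two alternative hypotheses. Either $f$ is approximable in the supremum norm and $\varrho$ is arbitrary, or $f$ is approximable in mean square and $\varrho$ is bounded. His rates are slower than Stone's rate [17]. That gap was closed up to a logarithm by Györfi, Kohler, Krzyżak and Walk [11, Theorem 11.3], and completely by Mourtada, Vaškevičius and Zhivotovskiy [13]. On $\mathcal F_\alpha$, however, these results give Stone's rate only for bounded densities. Being upper bounds, they do not tell whether this restriction is needed. Nor is it enough to show that $F_N$ approximates $f$ badly in $L^2(\mu)$, because a truncated polynomial may do better than every element of $F_N$.

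Designs with poles were studied for pointwise estimation by Hengartner and Linton [12] and Gaïffas [9]. Global rates for designs with zeros are given in [1]. Green, Balakrishnan and Tibshirani [10] treat Sobolev classes below the continuity threshold, which is $\alpha=1/2$ here, for densities bounded above and below.

To measure how unbounded a density is, let $w$ be a nonincreasing probability density on $(0,1)$ and set
$$\Phi(t)=\int_0^tw(u)\,du,\qquad\mathcal D_w=\{\varrho:\ \mu(A)\le\Phi(|A|)\text{ for all measurable }A\}.$$
Every density lies in $\mathcal D_w$ when $w$ is its decreasing rearrangement. Throughout, $q=1/(1+2\alpha)$, so that Stone's rate is $n^{q-1}$. In the first three of the following results the errors are Gaussian and $B\ge2$.

* For any $\alpha>0$ and any $\varrho$ bounded away from zero, the truncated trigonometric estimators can attain Stone's rate for every $f\in\mathcal F_\alpha$ if and only if $\varrho$ is bounded (Theorem 3.1).
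* For $\alpha<1/2$, their best worst-case rate on $\mathcal F_\alpha\times\mathcal D_w$ is
$$r_n=\min_{1\le N\le n}\{N/n+\Phi(N^{-2\alpha})\}.$$
The lower bound holds almost surely for one fixed pair $(f,\varrho)$, even if $N$ and $B$ are chosen by an oracle (Theorem 3.2).
* For $\alpha<1/2$, the minimax rate on $\mathcal F_\alpha\times\mathcal D_w$ is
$$R_n=\int_0^1\min\{w(t),\ n^{q-1}(w(t)/t)^q\}\,dt.$$
One estimator attains it for all $w$ (Theorem 4.1).
* For $d=1$ and any unbounded $\varrho$ bounded away from zero, there is an analytic system for which even the consistency asserted by [15, Theorem 3.2] fails (Theorem 5.1).

For example, let $\alpha=1/4$ and $w(t)=\frac23t^{-1/3}$. Stone's rate $n^{-1/3}$ is obtainable, whereas the truncated trigonometric estimators reach only $n^{-1/4}$.

Section 2 collects the tools. Section 3 treats the truncated trigonometric estimators, Section 4 arbitrary estimators, and Section 5 other orthonormal systems.

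## 2. Some auxiliary results

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,\alpha,\sigma$, and on a lower bound $\varrho_{\min}$ for the density where one is assumed, but not on $w$. We first quote four results.

**Lemma 2.1** ([13, Theorem 1]). *Let $F$ be spanned by $N$ fixed functions, and let $\widehat f$ be the least squares estimator in $F$ with coefficient vector of minimal norm. If $E(Y^2\mid X)\le B^2$, then*
$$E\|T_B\widehat f-f\|_\varrho^2\le\inf_{g\in F}\|g-f\|_\varrho^2+8B^2N/(n+1).$$

**Lemma 2.2** ([4]). *If $u$ is an algebraic polynomial of total degree at most $\ell$, $Q$ is a cube and $A\subset Q$ has positive measure, then $\sup_Q|u|\le(4d|Q|/|A|)^\ell\sup_A|u|$.*

**Lemma 2.3** ([3], with the VC-dimension bound of [7]). *Let $F$ be a $v$-dimensional space of polynomials, and $0<\delta<1$. With probability at least $1-\delta$, a sample of at least $C(v+\ln(1/\delta))$ independent uniform points of a cube $Q$ meets every set $Q\cap\{u\ge0\}$, $u\in F$, of measure at least $|Q|/4$. The constant is absolute.*

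**Lemma 2.4** ([18]; see also [5]). *If $\varphi_1,\dots,\varphi_N$ are orthonormal in $L^2(\mu)$ and $\sum\varphi_k^2\le\zeta$, then, with probability at least $1-Ne^{-n/(8\zeta)}$, all $g$ in their span satisfy $n^{-1}\sum_ig(X_i)^2\ge\|g\|_\varrho^2/2$.*

A *cube of level $j$* is a dyadic cube of side $2^{-j}$. There are $M_j=2^{jd}$ of them in $\Omega$. Let $V_j$ be the tensor product de la Vallée Poussin operator, which reproduces $\mathcal T_{2^j}$ and takes values in $\mathcal T_{2^{j+1}}$. Its norms on $L^2$ and $L^\infty$ are bounded uniformly in $j$ [14]. For $f\in\mathcal F_\alpha$ put $\Delta_0=V_0f$ and $\Delta_j=V_jf-V_{j-1}f$. Then $\|f-V_jf\|+\|\Delta_j\|\le CM_j^{-\alpha}$. Bernstein's inequality in $L^2$, together with Sobolev's inequality on each cube, gives
$$\sum_{Q\text{ of level }j}\sup_Q\Delta_j^2\le CM_j\|\Delta_j\|^2\le CM_j^{1-2\alpha}.\tag{1}$$

**Lemma 2.5.** *If $f\in\mathcal F_\alpha$, $\varrho\in\mathcal D_w$ and $\kappa=\min(1,2\alpha)$, then $\|f-V_jf\|_\varrho^2\le CM_j^{\kappa-2\alpha}\Phi(M_j^{-\kappa})$.*

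*Proof.* Let $u=f-V_jf$. Then $u^2\le a:=CM_j^{\kappa-2\alpha}$ almost everywhere. For $\alpha\le1/2$ this follows from the boundedness of $f$, and otherwise by summing the bounds on $\|\Delta_i\|_\infty$ given by (1). Since $\Phi$ is concave,
$$\|u\|_\varrho^2\le\int_0^a\Phi(|\{u^2>y\}|)\,dy\le a\Phi(\|u\|^2/a).\qquad∎$$

We next describe the regression functions used in the lower bounds. Fix a smooth $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. We require $\psi=1$ on $[\frac18,\frac38]\times[\frac14,\frac34]^{d-1}$ and $\psi=-1$ on $[\frac58,\frac78]\times[\frac14,\frac34]^{d-1}$. Let $\psi_Q$ be its copy transplanted to a cube $Q$, without change of height.

**Lemma 2.6.** *Let $U_k$ be disjoint dyadic cubes. Let $j_k$ be integers, none occurring more than twice, with $|U_k|\ge\max(M_{j_k}^{-1},M_{j_k}^{-2\alpha})$. If $c_0\le1$ is small enough, depending only on $\alpha$ and $d$, then for all signs $\epsilon_Q$ the function*
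$$f=\sum_ka_k\sum_{Q\subset U_k\text{ of level }j_k}\epsilon_Q\psi_Q,\qquad a_k^2=c_0^2M_{j_k}^{-2\alpha}/|U_k|,\tag{2}$$
*belongs to $\mathcal F_\alpha$.*

*Proof.* Clearly $|f|\le c_0$. Put $s=\alpha d$ and fix an integer $r>s$. The $k$th summand has norm at most $c_02^{-sj_k}$, and its derivatives of order $r$ have norms at most $Cc_02^{(r-s)j_k}$. Hence, for $m\ge1$,
$$\operatorname{dist}(f,\mathcal T_m)\le Cc_0\sum_k2^{-sj_k}\min\{1,(2^{j_k}/m)^r\}\le Cc_0m^{-s}.$$
This gives the assertion for $N\ge3^d$. For smaller $N$ use $\|f\|\le c_0$. ∎

Finally, we define the extremal density. For $k\ge0$ put $t_k=2^{-kd}$ and $p_k=\Phi(t_k)-\Phi(t_{k+1})$. Let $\varrho_w$ take the value
$$\varrho_k=\frac12+\frac{p_k}{2(t_k-t_{k+1})}\quad\text{on }[0,2^{-k}]^d\setminus[0,2^{-k-1}]^d.$$
The $\varrho_k$ are nondecreasing. By concavity, $\Phi$ dominates both the function $t$ and its own piecewise linear interpolant at the points $t_k$. Therefore $\varrho_w\in\mathcal D_w$. Under this density,
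$$U_k=(2^{-k-1},2^{-k})^d\quad\text{satisfies}\quad|U_k|=t_{k+1},\quad\mu(U_k)\ge cp_k.\tag{3}$$

## 3. Convergence rates of the truncated trigonometric estimators

In the next three lemmas we assume that $\varrho\ge\varrho_{\min}>0$ and that $n$ exceeds a constant. None of the constants depends on $f$.

**Lemma 3.1.** *There is $c_1>0$ such that, with probability at least $1-n^{-2}$, all $g\in\mathcal T_m$ with $m\le c_1n^{1/d}$ satisfy $\|g\|_\infty\le n^C\max_i|g(X_i)|$.*

*Proof.* Take $m=\lfloor c_1n^{1/d}\rfloor$, $\ell=\lceil\ln n\rceil$ and $\delta=(32\pi ed^2)^{-1}$. Partition $\Omega$ into congruent cubes $Q$ of side $h\in[\delta\ell/(2m),\delta\ell/m]$.

Since $\mu\ge\varrho_{\min}\,dx$, we may regard each $X_i$ as drawn, with probability $\varrho_{\min}|Q|$, uniformly from $Q$. The number of such draws is binomial with mean at least $\varrho_{\min}(\delta/2c_1)^d\ell^d$. Choose $c_1$ small, and apply Chernoff's bound and Lemma 2.3 in each of the at most $n$ cubes. With probability at least $1-n^{-2}$, the sample then meets every set $Q\cap\{u\ge0\}$ of measure at least $|Q|/4$ with $\deg u<\ell$.

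Suppose $\|g\|_\infty=1$ is attained at $x_0\in Q$. Let $u$ be the Taylor polynomial of $g$ at $x_0$ of degree $\ell-1$. By Bernstein's inequality, on $Q$ we have
$$|g-u|\le(2\pi dmh)^\ell/\ell!\le(16d)^{-\ell}.$$
By Lemma 2.2, $|u|\ge(8d)^{-\ell}$ on at least half of $Q$. So one of the sets $Q\cap\{\pm u\ge(8d)^{-\ell}\}$ contains a sample point, and there $|g|\ge\frac12(8d)^{-\ell}$. ∎

The next lemma shows that truncation cannot remove the variance.

**Lemma 3.2.** *Let the errors be Gaussian, $|f|\le1$, and $K=(2m+1)^d\in[\ln^2n,n]$. With probability at least $1-n^{-2}$,*
$$\|T_B\widehat f_{n,N}-f\|_\varrho^2\ge cK/n\quad\text{for all }K\le N\le n,\ B\ge2.$$

*Proof.* Fix $N$ and condition on the design. Let $G_N$ be the empirical Gram matrix of $e_1,\dots,e_N$. The least squares coefficients are Gaussian with covariance $\sigma^2(nG_N)^{-1}$, and $G_N^{-1}\succeq\operatorname{diag}(G_K^{-1},0)$.

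Fix $x$, let $z$ run through the $K$ points of $(2m+1)^{-1}\{0,\dots,2m\}^d$, and add modulo 1. The square matrix $\Gamma=(e_k(x+z))_{z,\,k\le K}$ satisfies $\Gamma^T\Gamma=KI$. The covariance $\Sigma$ of $(\widehat f_{n,N}(x+z))_z$ dominates $\sigma^2\Gamma(nG_K)^{-1}\Gamma^T$. Since $\sum_{k\le K}e_k^2\equiv K$, we obtain
$$\operatorname{Tr}\Sigma^{-1}\le\frac{n\operatorname{Tr}G_K}{\sigma^2K}=\frac n{\sigma^2}.$$
Thus at least half of the coordinates have conditional variance $1/(\Sigma^{-1})_{zz}\ge\sigma^2K/(2n)$ given all the others.

Put $y=2^{-9}\sigma\sqrt{K/n}$. Each such coordinate lies within $y$ of $f(x+z)$ with conditional probability at most $2^{-8}$. The probability that at least $K/4$ of them do so is at most $2^K2^{-2K}$. Hence, with probability at least $1-2^{-K}$, more than $K/4$ of the points $x+z$ satisfy $|\widehat f_{n,N}-f|>y$.

By Fubini's theorem and Markov's inequality, with probability at least $1-2^{1-K}$ this holds for a set of $x$ of measure at least $1/2$. In that case $|\{|\widehat f_{n,N}-f|>y\}|\ge1/8$. Now use $|T_B\widehat f_{n,N}-f|\ge\min(1,|\widehat f_{n,N}-f|)$ and take a union bound over $N$. ∎

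Nor can truncation remove the bias.

**Lemma 3.3.** *Let $f$ be given by (2) with all $\epsilon_Q=1$, and let $K=(2m+1)^d$ with $m\le c_1n^{1/d}$. There is a constant $A$ such that the following holds with probability at least $1-Cn^{-2}$. For all $N\le K$, $B\ge2$ and all $k$ with*
$$M_{j_k}\ge AK,\qquad(M_{j_k}|U_k|)^{1/d}\ge A\ln(n/a_k),\tag{4}$$
*we have $|T_B\widehat f_{n,N}-f|\ge a_k/2$ on a subset of $U_k$ of measure at least $2^{-d-2}|U_k|$.*

*Proof.* Write $g=\widehat f_{n,N}\in\mathcal T_m$. We have $\sum g(X_i)^2\le\sum Y_i^2$, and the last sum exceeds $n^3$ with probability at most $Cn^{-2}$. By Lemma 3.1 we may therefore assume $\|g\|_\infty\le n^C$ for all $N\le K$.

Let $h$ be the side of $U_k$, and put $\nu=2^{j_k}h=(M_{j_k}|U_k|)^{1/d}$. A proportion $2^{1-d}$ of the lines through $U_k$ parallel to the first axis cross the regions where $\psi_Q=\pm1$. Such a line passes through $\nu$ cubes of level $j_k$. In each of them it contains two intervals of length $2^{-j_k}/4$, on which $f=a_k$ and $f=-a_k$ respectively. Call the cube *matched* if both intervals contain a point where $|T_Bg-f|<a_k/2$.

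In a matched cube, $g$ has a zero on the line and also a point $x_0$ with $|g(x_0)|\ge a_k/2$. The restriction of $g$ to the line extends to an entire function bounded by $n^Ce^{2\pi m|\operatorname{Im}z|}$. Jensen's formula in the disc of radius $eh$ about $x_0$ bounds the number of its zeros within distance $h$ of $x_0$ by
$$\ln(2n^C/a_k)+2\pi emh.$$
For large $A$, this is at most $\nu/2$ by (4). So at least half of the cubes on the line are unmatched. In each of these, the error is at least $a_k/2$ on a whole interval. Integration over the lines completes the proof. ∎

We measure the best possible performance of the estimators by
$$\mathcal E_n=\inf_{N\le n,\ B\ge2}\|T_B\widehat f_{n,N}-f\|_\varrho^2.$$
A lower bound for $\mathcal E_n$ applies to every choice of $N$ and $B\ge2$, data-dependent or not. In particular, it applies to the levels $B_n\to\infty$ of [15].

**Theorem 3.1.** *Let $\alpha>0$, let the errors be Gaussian, and let $\varrho$ be bounded away from zero.*

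(i) *If $\varrho$ is bounded, $N\asymp n^q$ and $B=2+\sigma$, then $\sup_{f\in\mathcal F_\alpha}E\|T_B\widehat f_{n,N}-f\|_\varrho^2=O(n^{q-1})$.*

(ii) *If $\varrho$ is unbounded, there are $f\in\mathcal F_\alpha$ and deterministic $n_k\to\infty$ such that $n_k^{1-q}\mathcal E_{n_k}\to\infty$ almost surely. In particular, $\mathcal E_n$ is not $O_p(n^{q-1})$.*

*Proof.* Part (i) is the known consequence of Lemma 2.1.

For (ii), we choose disjoint dyadic cubes $U_k$, $k\ge1$, with
$$|U_k\setminus\{\varrho>k\}|\le2^{-d-3}|U_k|.$$
Suppose $\varrho$ is unbounded outside $U_1\cup\dots\cup U_{k-1}$. Lebesgue's density theorem provides two disjoint candidates for $U_k$ there. After removing one of them, suitably chosen, $\varrho$ remains unbounded, so the induction continues.

Given $n_k$, take $K_k=(2m_k+1)^d\asymp(kn_k)^q$, and let $j_k$ be the least integer with $M_{j_k}\ge AK_k$. If $n_k$ grows fast enough, then the $j_k$ are strictly increasing, the hypotheses of Lemmas 2.6, 3.2 and 3.3 hold, and (4) holds with $n=n_k$, $K=K_k$. Define $f$ by (2) with all signs positive.

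In the set supplied by Lemma 3.3 we have $\varrho>k$ on a part of measure at least $2^{-d-3}|U_k|$. Lemmas 3.2 and 3.3 therefore give, with probability at least $1-Cn_k^{-2}$,
$$\mathcal E_{n_k}\ge c\min\{K_k/n_k,\ kK_k^{-2\alpha}\}\ge ck^qn_k^{q-1}.$$
The Borel–Cantelli lemma completes the proof. ∎

For $\alpha<1/2$ we can determine the exact loss.

**Theorem 3.2.** *Let $0<\alpha<1/2$.*

(i) *For $B=2+\sigma$ and an $N$ attaining the minimum in $r_n$, we have $E\|T_B\widehat f_{n,N}-f\|_\varrho^2\le Cr_n$ for all $f\in\mathcal F_\alpha$ and $\varrho\in\mathcal D_w$.*

(ii) *There is $f\in\mathcal F_\alpha$ such that, for Gaussian errors and the density $\varrho_w$, almost surely $\mathcal E_n\ge cr_n$ for all large $n$.*

*Proof.* Part (i) follows from Lemmas 2.1 and 2.5, with $j$ the largest integer such that $\mathcal T_{2^{j+1}}\subset F_N$. If there is no such $j\ge0$, use $g=0$.

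For (ii), put $\kappa=2\alpha$. Use (2) with positive signs, the cubes (3), and $j_k=\lceil(k+1)/\kappa\rceil$. Then $M_{j_k}\asymp t_k^{-1/\kappa}$ and $a_k\asymp1$.

Let $x_n\in[1,n]$ solve $x/n=\Phi(x^{-2\alpha})$. Since $\Phi(t)\ge t$ and $\Phi(0+)=0$, we have $n^q\le x_n=o(n)$. Also $r_n\le3x_n/n$. Choose $K=(2m+1)^d\in[3^{-d}x_n,x_n]$, and let $k_1$ be the least $k$ with $M_{j_k}\ge AK$. Then $t_{k_1}\asymp K^{-\kappa}$ and $k_1\ge c\ln n$.

The quantity $(M_{j_k}|U_k|)^{1/d}$ is at least $2^{(k+1)(1/\kappa-1)}$, which grows exponentially in $k$. Thus, for large $n$, (4) holds for all $k\ge k_1$. By Lemma 3.3 and (3), the generalization error for every $N\le K$ is at least
$$c\sum_{k\ge k_1}a_k^2\mu(U_k)\ge c\Phi(t_{k_1})\ge c\Phi(K^{-2\alpha})\ge cx_n/n.\tag{5}$$
For $N\ge K$ it is at least $cx_n/n$ by Lemma 3.2. The exceptional probabilities are summable in $n$. ∎

**Corollary 3.1.** *Let $\alpha>0$, $w(t)=(1-\theta)t^{-\theta}$ with $0<\theta<1$, and $\gamma=2\alpha-\theta\min(1,2\alpha)$. The truncated trigonometric estimators attain the rate $n^{-\gamma/(1+\gamma)}$ in expectation, uniformly on $\mathcal F_\alpha\times\mathcal D_w$. For Gaussian errors, the density $\varrho_w$ and any $\varepsilon>0$, there is $f\in\mathcal F_\alpha$ such that almost surely $\mathcal E_n\ge n^{-\gamma/(1+\gamma)-\varepsilon}$ for all large $n$.*

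*Proof.* Lemmas 2.1 and 2.5 give the upper bound $C(N/n+N^{-\gamma})$. For $\alpha<1/2$ the lower bound is contained in Theorem 3.2.

For $\alpha\ge1/2$, repeat the construction in that proof with any fixed $\kappa<1$ and with $K\asymp n^{1/(1+2\alpha-\kappa\theta)}$. Constants may now depend on $\kappa$ and $\theta$. Condition (4) still holds, because $\ln(1/a_k)=O(k)$. The first term of the sum in (5) is at least $c\varrho_{k_1}K^{-2\alpha}\ge cK^{\kappa\theta-2\alpha}\ge cK/n$. It remains to take $\kappa$ close to 1. ∎

## 4. The best obtainable rate

In this section $0<\alpha<1/2$. We show how much of the loss found above is due to the estimator and how much to the problem. We first discretize $R_n$. Put
$$\tau_k=t_k^{1-1/(2\alpha)}/n,\qquad\phi_k=\min\{p_k,\ p_k^q\tau_k^{1-q}\},\qquad R=\sum_{k\ge0}\phi_k,\qquad b_k=\Phi(t_k)^q\tau_k^{1-q}.$$
The $\tau_k$ increase geometrically, and $\tau_k^{1-q}=n^{q-1}t_k^{1-2q}$.

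**Lemma 4.1.** *We have $R\asymp R_n$ and $n^{q-1}\le R\le1$. If $k_0$ is the least index with $\tau_{k_0}>R$, then*
$$\tau_{k_0}\le CR,\qquad\Phi(t_{k_0})\le R,\qquad\sum_{k<k_0}b_k\le CR.$$

*Proof.* By Jensen's inequality, the part of $R_n$ coming from $(t_{k+1},t_k)$ is at most $C\phi_k$. On $(t_{k+2},t_{k+1})$ we have $w\ge p_k/t_k$, so the corresponding part is at least $c\phi_k$. Next, $n^{q-1}p_k\le\phi_k\le p_k$ and $\sum p_k=1$, which gives the bounds on $R$. In particular $\tau_0\le R$, so $\tau_{k_0}\le CR$.

For $k\ge k_0$ we must have $p_k\le\tau_k$, since otherwise $\phi_k>\tau_k>R$. Thus $\phi_k=p_k$ for these $k$, and $\Phi(t_{k_0})\le R$. For $k<k_0$ it follows that $\Phi(t_k)^q\le R^q+\sum_{k\le l<k_0}p_l^q$. Summing geometric series, we get
$$\sum_{k<k_0}b_k\le CR+C\sum_{l<k_0}p_l^q\tau_l^{1-q}\le CR+C\sum_{l<k_0}(\phi_l+\tau_l)\le CR.\qquad∎$$

Given $n+1$ points $\mathbf x=(x_1,\dots,x_{n+1})$, let $g(\mathbf x)$ denote the vector of values of $g$. For matrices $H$ of order $n+1$ and operator norm at most 1, define
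$$\Psi_J(H)=\|H\|_{\rm HS}^2+\sup_{f\in\mathcal F_\alpha}|(I-H)(V_Jf)(\mathbf x)|^2,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm and $|\cdot|$ the Euclidean norm.

The next lemma is the main step. Its simultaneous splitting of the weight by size and of the function by frequency is an idea from the work of Cwikel [6] on weighted spectral estimates; see also [2], [16]. Here it has to be carried out for the random sample.

**Lemma 4.2.** *Let $J$ be the least integer with $M_J\ge t_{k_0}^{-1/(2\alpha)}$. If $\mathbf x$ is a sample $X_1,\dots,X_{n+1}$ from $\varrho\in\mathcal D_w$, then $E\min_H\Psi_J(H)\le CnR$.*

*Proof.* We take for $H$ the orthogonal projection on a subspace $S\subset\mathbb R^{n+1}$, so that $\|H\|_{\rm HS}^2=\dim S$. The subspace may depend on $\varrho$, but not on $f$. Note that
$$M_J^{1-2\alpha}\asymp nR,\qquad nR\le t_{k_0}M_J.\tag{6}$$

Partition $\Omega$, in order of increasing values of $\varrho$, into sets $\Omega_0,\dots,\Omega_{k_0-1},\Omega_*$ with $|\Omega_k|=t_k-t_{k+1}$ and $|\Omega_*|=t_{k_0}$. Then $\mu(\Omega_*)\le R$ and $\mu(\Omega_k)\le\Phi(t_k)$. Moreover,
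$$\varrho\le\Lambda_k:=2^d\Phi(t_k)/t_k\quad\text{on }\Omega_0\cup\dots\cup\Omega_k,$$
because the complement has measure $t_{k+1}$ and carries larger values of $\varrho$. The $\Lambda_k$ are nondecreasing. Let $i_k$ be the least integer with $M_{i_k}\ge(n\Lambda_k/t_k)^q$. Then
$$t_kM_{i_k}\asymp n\Lambda_kM_{i_k}^{-2\alpha}\asymp nb_k.\tag{7}$$

*Step 1: exceptional points.* For $k<k_0$ and $0\le j\le J$ put
$$r=\lceil1/(2\alpha)\rceil,\quad\ell_j=(dr+1)(J-j+1),\quad\xi_{kj}=n\Lambda_k/M_j,\quad s_{kj}=\lceil6\xi_{kj}\rceil+\ell_j.$$
Call a sample point in $\Omega_k$ *crowded* if, for some $j\le J$, its cube of level $j$ contains at least $s_{kj}$ other sample points from $\Omega_0\cup\dots\cup\Omega_k$.

Given the point, the number of these other points is binomial with mean at most $\xi_{kj}$. It reaches $s_{kj}$ with probability at most
$$(e\xi_{kj}/s_{kj})^{s_{kj}}\le(2e\xi_{kj})^r2^{-\ell_j}\le C\xi_{kJ}^r2^{-(J-j)}.$$
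The inequality $b_k\le CR$ gives $\Phi(t_k)\le CR(R/\tau_k)^{2\alpha}\le CR(t_k/t_{k_0})^{1-2\alpha}$. Together with (6), this yields $\xi_{kJ}\le C(t_{k_0}/t_k)^{2\alpha}$. The expected number of crowded points is therefore at most
$$Cn\sum_{k<k_0}\Phi(t_k)\xi_{kJ}^r\le CnR\sum_{k<k_0}(t_{k_0}/t_k)^{2\alpha}\le CnR.$$

Include in $S$ the coordinate vectors of all crowded points and of all points in $\Omega_*$. This costs at most $CnR$ dimensions in expectation, and removes the error at those points. Call the other points *regular*. Then

($*$) a cube of level $j\le J$ contains at most $s_{kj}$ regular points from $\Omega_0\cup\dots\cup\Omega_k$.

To see this, apply the definition of crowding to a regular point of the cube whose index is largest among those not exceeding $k$.

*Step 2: low frequencies.* Let $n_k$ be the number of regular points in $\Omega_k$, and let $j\le\min(i_k,J)$. Evaluation at these points maps $\mathcal T_{2^{j+1}}$ into $\mathbb R^{n_k}$ with squared Hilbert–Schmidt norm at most $Cn_kM_j$. With $\delta=(1-2\alpha)/2$, add to $S$ the first
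$$v_{kj}=\lfloor nb_k(M_j/M_{i_k})^\delta\rfloor$$
left singular vectors of this map (all of them if there are fewer), extended by zero. In total this adds at most $C\sum_{k<k_0}nb_k\le CnR$ dimensions.

The next squared singular value is at most $Cn_kM_j/(v_{kj}+1)$. Hence the vector of values of $\Delta_j$ at these points has squared distance from $S$ at most
$$C\frac{n_k}{nb_k}M_{i_k}^\delta M_j^\delta.$$
By the triangle inequality, the sum over $j\le\min(i_k,J)$ has squared distance at most $Cn_kM_{i_k}^{1-2\alpha}/(nb_k)$, uniformly in $f$. Since $En_k\le Cn\Lambda_kt_k$, the expectation of this bound is at most $Cnb_k$ by (7). Different $k$ involve disjoint coordinates, so the total is at most $CnR$.

*Step 3: high frequencies.* At the regular points of $\Omega_k$ there remains $\sum_{i_k<j\le J}\Delta_j$, which we approximate by zero. We split the pairs $(k,j)$ into two groups.

If $\xi_{kj}>\ell_j$, then $s_{kj}\le8\xi_{kj}$. By ($*$) and (1), the sum of $\Delta_j^2$ over the regular points of $\Omega_k$ is at most $Cn\Lambda_kM_j^{-2\alpha}$. The triangle inequality over $j>i_k$ and (7) bound the squared norm of these terms by $Cnb_k$. Summing over $k$ gives $CnR$.

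For fixed $j$, the indices $k$ with $\xi_{kj}\le\ell_j$ form an initial segment. By ($*$), a cube of level $j$ contains at most $8\ell_j$ regular points from all these $\Omega_k$ together. By (1), the sum of $\Delta_j^2$ over such points is at most $C\ell_jM_j^{1-2\alpha}$. The second group therefore has squared norm at most
$$C\Big(\sum_{j\le J}\ell_j^{1/2}M_j^{1/2-\alpha}\Big)^2\le CM_J^{1-2\alpha}\le CnR.$$

As $V_Jf=\sum_{j\le J}\Delta_j$, the three steps prove the lemma. ∎

**Theorem 4.1.** *Let $0<\alpha<1/2$.*

(i) *Let the errors be Gaussian and $\varrho=\varrho_w$. For every $n$ and every estimator $\widetilde f$, even one that uses $\varrho$, there is $f\in\mathcal F_\alpha$ with $P\{\|\widetilde f-f\|_\varrho^2\ge cR_n\}\ge1/8$.*

(ii) *There is an estimator $\widetilde f_n$, depending only on $\alpha$ and $\sigma$, such that $E\|\widetilde f_n-f\|_\varrho^2\le CR_n$ for all $n\ge2$, all $w$, all $\varrho\in\mathcal D_w$ and all $f\in\mathcal F_\alpha$. The errors need not be Gaussian.*

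*Proof.* (i) We use Assouad's method [19]. Take the cubes (3), put
$$L_k=\max\{(n\varrho_k/|U_k|)^q,\ |U_k|^{-1/(2\alpha)}\},$$
and let $j_k$ be the least integer with $M_{j_k}\ge L_k$. Since $q>1/2$, we have $L_{k+2}>2^dL_k$, so Lemma 2.6 applies. Take $c_0\le\sigma/2$ and independent uniform signs in (2).

For $Q\subset U_k$ put $\omega_Q=\|a_k\psi_Q\|_\varrho^2$. Then
$$n\omega_Q\le c_0^2n\varrho_kM_{j_k}^{-1-2\alpha}/|U_k|\le c_0^2.$$
Changing one sign thus gives Kullback–Leibler divergence $2n\omega_Q/\sigma^2\le1/2$. By Pinsker's inequality, every guess of $\epsilon_Q$ is wrong with probability at least $1/4$.

Guess the sign of $\int\widetilde f\psi_Q\,d\mu$. A wrong guess implies $\int_Q(\widetilde f-f)^2d\mu\ge\omega_Q$. The total weight is
$$W=\sum_Q\omega_Q\asymp\sum_k\varrho_kL_k^{-2\alpha}=\sum_k\min\{\mu(U_k),\ \mu(U_k)^qn^{q-1}|U_k|^{1-2q}\}\ge cR.$$
The weight of the wrong guesses is at most $W$ and has mean at least $W/4$. It is therefore at least $W/8$ with probability at least $1/8$. The same holds for some fixed choice of signs.

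(ii) The functional $\Psi_J$ is strictly convex in $H$ and jointly continuous in $(H,\mathbf x)$. Its minimizer $H(\mathbf x)$ is therefore unique, continuous, and equivariant under permutations of the points. Define
$$\widetilde f^{\,J}(x)=\sum_{b=1}^nH_{n+1,b}(X_1,\dots,X_n,x)\,Y_b.$$
This is a leave-one-out construction in the spirit of Forster and Warmuth [8]. Adjoin an independent observation $(X_{n+1},Y_{n+1})$. By exchangeability and $|f|\le1$,
$$\begin{aligned}(n+1)E\|\widetilde f^{\,J}-f\|_\varrho^2&=E\sum_{a=1}^{n+1}\Big(\sum_{b\ne a}H_{ab}Y_b-f(X_a)\Big)^2\\&\le2E|(I-H)f(\mathbf x)|^2+(2+\sigma^2)E\|H\|_{\rm HS}^2\\&\le CE\Psi_J(H)+C(n+1)\|f-V_Jf\|_\varrho^2.\end{aligned}$$
For the $J$ of Lemma 4.2, Lemmas 2.5 and 4.1 give $\|f-V_Jf\|_\varrho^2\le C\Phi(t_{k_0})\le CR$. Thus $E\|\widetilde f^{\,J}-f\|_\varrho^2\le CR$.

Only $J$ depends on $w$, and (6) shows that $J\le C\ln(2n)$. Compute $T_1\widetilde f^{\,J}$ for all these $J$ from the first $\lfloor n/2\rfloor$ observations. On the remaining observations, fit least squares in the span of these functions and truncate at $2+\sigma$. By Lemma 2.1, the risk is at most $CR_{\lfloor n/2\rfloor}+C\ln(2n)/n$. This is at most $CR_n$, since $R_n\ge cn^{q-1}$. ∎

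**Corollary 4.1.** *Let $0<\alpha<1/2$ and let the errors be Gaussian. Stone's rate is obtainable uniformly on $\mathcal F_\alpha\times\mathcal D_w$ if and only if*
$$\int_0^1(w(t)/t)^{1/(1+2\alpha)}\,dt<\infty.\tag{8}$$
*For $w(t)=(1-\theta)t^{-\theta}$, $0<\theta<1$, the minimax rate is*
$$R_n\asymp\begin{cases}n^{-2\alpha/(1+2\alpha)}&\text{if }\theta<2\alpha,\\ n^{-2\alpha/(1+2\alpha)}\ln n&\text{if }\theta=2\alpha,\\ n^{-2\alpha(1-\theta)/(1-2\alpha\theta)}&\text{if }\theta>2\alpha,\end{cases}$$
*with constants depending also on $\theta$. In all three cases $r_n/R_n$ grows at least as a positive power of $n$.*

*Proof.* By monotone convergence, $n^{1-q}R_n$ increases to the integral in (8). For the power law, the two terms in the integrand of $R_n$ cross at $t\asymp n^{-2\alpha/(1-2\alpha\theta)}$, and integration gives the stated orders. Finally, $r_n\asymp n^{-\gamma/(1+\gamma)}$ with $\gamma=2\alpha(1-\theta)$, and this exponent is smaller than each of those above. ∎

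Condition (8) says that $w$ belongs to the Lorentz space $L^{1/(2\alpha),\,1/(1+2\alpha)}$. In particular, the estimator of Theorem 4.1 attains Stone's rate for every $\varrho\in L^p$ with $p>1/(2\alpha)$.

## 5. Inconsistency for other orthonormal systems

Theorem 3.2 of [15] covers all complete analytic orthonormal systems. It is noted there that consistency extends to unbounded densities if the span of the system is dense in $L^2(\mu)$. We show that, without such an additional condition, the theorem extends to no unbounded density that is bounded away from zero.

**Theorem 5.1.** *Let $d=1$, and let $\varrho$ be unbounded with $\varrho\ge\varrho_{\min}>0$. There is a complete orthonormal system in $L^2[0,1]$, consisting of trigonometric polynomials, with the following property. For $f\equiv1$, any errors of finite variance and any $N(n)=o(n/\ln n)$, the estimators built from this system satisfy*
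$$P\Big\{\inf_{N\le N(n),\ B>0}\|T_B\widehat f_{n,N}-f\|_\varrho\ge1/2\Big\}\to1.$$
*If $\varrho(x)=(1-\theta)x^{-\theta}$ and $0<2\alpha<\theta<1$, the system can be chosen so that also $\|f-f_N\|=O(N^{-\alpha})$.*

*Proof.* Choose disjoint sets $A_k\subset\{\varrho\ge2^k\}$ of positive measure. A small positive multiple $h$ of $\sum_k|A_k|^{-1/2}\mathbf 1_{A_k}$ satisfies
$$h\ge0,\qquad\int h^2=\infty,\qquad\int h^2/\varrho\le1/36.\tag{9}$$
By the Cauchy–Schwarz inequality, $h$ is integrable. Put $\lambda(g)=\int g(\varrho+h)$. With $F_N$ still denoting the trigonometric spaces, let
$$F_N'=\{g\in F_{N+1}:\lambda(g)=0\}.$$
These spaces are nested, and $\dim F_N'=N$ because $\lambda(1)>0$. Since $\varrho+h\notin L^2$, the functional $\lambda$ is unbounded in the $L^2$ norm on the trigonometric polynomials. Its kernel is therefore dense. Orthogonalization now gives a complete orthonormal system whose first $N$ members span $F_N'$.

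For $g\in F_N'$, (9) yields $|\int g\varrho|=|\int gh|\le\|g\|_\varrho/6$. Let $\varphi=(\varphi_k)$ be an $L^2(\mu)$-orthonormal basis of $F'_{N(n)}$, and put $b=n^{-1}\sum_iY_i\varphi(X_i)$. Then
$$|Eb|\le1/6,\qquad E|b-Eb|^2\le(1+\sigma^2)N(n)/n\to0.$$
Also $\sum\varphi_k^2\le2(N(n)+1)/\varrho_{\min}$. By Lemma 2.4 and the normal equations, with probability tending to one, every $g=\widehat f_{n,N}$ with $N\le N(n)$ satisfies
$$\tfrac12\|g\|_\varrho^2\le\frac1n\sum_ig(X_i)^2=\frac1n\sum_iY_ig(X_i)\le|b|\,\|g\|_\varrho\le\tfrac14\|g\|_\varrho.$$
Thus $\|T_Bg\|_\varrho\le\|g\|_\varrho\le1/2$, whereas $\|f\|_\varrho=1$.

For the power density, take instead a small multiple $h$ of $x^{-1/2-\alpha}$, which satisfies (9). Testing on Fejér kernels shows that the norm of $\lambda$ on $F_{N+1}$ is at least a constant times $N^\alpha$. The $L^2$ distance from $1$ to $F_N'$ equals $\lambda(1)$ divided by that norm. ∎

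All the sequences allowed in [15, Theorem 3.2 and Corollary 3.2] satisfy $N(n)=o(n/\ln n)$. Both results therefore become false if the boundedness of $\varrho$ is omitted.

## 6. Conclusions

Truncation makes a lower bound on the design density unnecessary, but it does not do the same for the upper bound. With Gaussian errors, and among densities bounded away from zero, the truncated trigonometric estimators keep Stone's rate on $\mathcal F_\alpha$ only for the bounded ones. Other analytic systems can lose consistency.

For $\alpha<1/2$, the estimation problem itself tolerates every profile satisfying (8). The estimator of Section 4 achieves this by using more degrees of freedom where the sample is dense. It requires a convex minimization at each evaluation point, and we make no claim about its computational cost.

The exact orders in Theorems 3.2 and 4.1 are proved only for $\alpha<1/2$. For larger $\alpha$, our results on the truncated trigonometric estimators are the criterion of Theorem 3.1 and the exponent of Corollary 3.1.
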